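# Exploratory Control with Tsallis Entropy at and below the Critical Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exploratory control with a latent factor and a Tsallis entropy reward when the agent's position must stay in a bounded convex subset of $\mathbb R^d$. For indices $q\le d/(d+2)$ the usual continuous-time formulation has infinite value, but the discrete-time problem is well posed, and we determine its behaviour as the time step vanishes. Above the critical index $d/(d+2)$ the position follows the classical optimal path. At the critical index the exploration noise disappears but leaves a logarithmic barrier in the performance criterion, which changes the optimal path. For $1-2/d<q<d/(d+2)$ the position is pinned at the maximizers of a Riesz potential, and for $q<1-2/d$ it is asymptotically redrawn uniformly at each step. In one dimension we also find the next order below the critical index. It is governed by the filtered latent factor when $q>1/5$ and by stable noise when $q<1/5$.

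## 1. Introduction

Reinforcement learning agents are often rewarded for randomizing their actions. In the continuous-time framework of Wang et al. (2020), the agent selects a density over actions and is paid for its Shannon entropy. Donnelly and Jaimungal (2024) use the Tsallis entropy of index $q$ instead, add a latent factor, and give a discrete-time model in which each action is actually sampled. Their optimal densities are $q$-Gaussians centred at the classical feedback control, and in continuous time exploration leaves the optimal state path unchanged. They require $q>1/3$, since otherwise the $q$-Gaussian has infinite variance.

We ask what happens at and below this threshold. The question has a definite meaning once the agent faces a position limit, as a trader does. In continuous time such a limit restricts only the mean action, and the value is still infinite. In discrete time it restricts every sampled action, and the problem is well posed for all $q>0$. With time step $h$, the limit truncates the action density at a distance of order $1/h$ that depends on the position. For $q\le1/3$ this remote truncation matters, and the entropy reward becomes a force on the position.

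Several earlier works are related. Tsallis regularization with compactly supported policies is studied by Hashizume et al. (2024) and Bo et al. (2024). Constraints on actions lead to truncated Gaussian policies in Chau et al. (2024). Bender and Thuan (2024) and Jia et al. (2025) show that sampling a given policy on a fine grid recovers the averaged dynamics, the latter with rates under moment bounds of all orders. Here the policy is optimized separately on each grid and its variance diverges. Closest in spirit is Massiani et al. (2025), who observe that Shannon entropy makes constraints repel optimal trajectories at a fixed time step. In our model this repulsion vanishes with the time step under Shannon entropy. We find the indices for which it survives, and compute it.

The exponents $d/(d+2)$ and $1-2/d$ are familiar as the thresholds at which the Barenblatt profile of the fast diffusion equation loses finite variance and finite mass (Vázquez, 2006). The potentials that arise below have been studied in convex geometry by Moszyńska (2000) and O'Hara (2012). To our knowledge they have not appeared as limits of a control problem.

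Section 2 sets up the discrete-time model and Section 3 introduces a continuous-time model with a barrier. Section 4 gives the limit in each range of $q$, Section 5 gives the next order in one dimension, and Section 6 concludes. The longer proofs are deferred to the appendix.

## 2. Discrete-Time Model

### 2.1 Control Model with Position Limits

The agent observes the $\mathbb R^d$-valued process
$$Y_t=Y_0+\int_0^tA_s\,ds+\sigma W_t,\qquad t\in[0,T],$$
where $Y_0$ and $\sigma$ are constant and $W$ is a Brownian motion independent of the latent factor $A$. We assume that $A$ is continuous in $L^2$ and that $\sup_t|A_t|$ has moments of all orders. Ornstein–Uhlenbeck processes and finite-state Markov chains qualify. Let $\mathcal F_t$ be the completed filtration of $Y$ and let $\widehat A_t=\mathbb E[A_t|\mathcal F_t]$.

Let $h=T/N$, $t_n=nh$ and $\mathcal F^h_n=\sigma(Y_{t_0},\dots,Y_{t_n})$. Let $u_0,u_1,\dots$ be independent uniform variables, independent of $(A,W)$, and set $\mathcal F_n^u=\mathcal F_n^h\vee\sigma(u_i:i<n)$. At step $n$ the agent selects an $\mathcal F^u_n$-measurable density $\pi_n$ on $\mathbb R^d$, and $u_n$ is used to draw the action $\nu_n$ from it. Her position and the controlled state are
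$$Z_0=0,\qquad Z_{n+1}=Z_n+h\nu_n,\qquad X_n=Y_{t_n}+Z_n .$$

The position limit is a compact convex set $\mathcal Z$ with $0$ in its interior. A policy is admissible if each $\pi_n$ vanishes outside $(\mathcal Z-Z_n)/h$. The performance criterion is
$$J_h(\pi)=\mathbb E\Big[-B|X_N|^2+\sum_{n=0}^{N-1}\big(D\,X_n\cdot\nu_n-C|X_n|^2-K|\nu_n|^2+\lambda S_q[\pi_n]\big)h\Big].\tag{1}$$
Here $S_q[p]=(1-\int p^q)/(q-1)$ for $q>0$, $q\ne1$, and $S_1$ is the Shannon entropy. We assume $K,\lambda>0$, $C\ge0$ and $2B\ge D$. For $d=1$ and no position limit, this is the model of Donnelly and Jaimungal (2024) with constant coefficients and unit impact.

Let $H_h=\sup_\pi J_h(\pi)$. A family of policies indexed by $h$ is *asymptotically optimal* if $H_h-J_h(\pi)\to0$ as $h\to0$. We write $\mu_n$ for the mean of $\pi_n$ and $Z_t$ for the linear interpolation of the position. We regard $\nu$ and $\mu$ as step functions of time, and $\|\cdot\|$ is the norm of $L^2(\Omega\times[0,T])$. Throughout, $h$ is small.

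### 2.2 One-Step Exploration Reward

The best net rate of reward for randomizing around a position $z\in\mathcal Z$ is
$$F_h(z)=\sup\Big\{\lambda S_q[p]-K\int|w|^2p(w)\,dw:\ p\text{ a density on }(\mathcal Z-z)/h\Big\}.\tag{2}$$
For $q<1$ define
$$r=\frac1{1-q},\qquad a=d+2-2r,\qquad \Lambda=\lambda r,\qquad c_q=\lambda(\Lambda q)^{r-1},\qquad \kappa=c_qK^{1-r}.$$
The exponent $a$ decreases in $q$. It equals $0$ at the critical index $q_c=d/(d+2)$, and it equals $2$ at $q=1-2/d$.

**Lemma 1 (One-step reward).** *Let $(1-2/d)_+<q<1$. The supremum in (2) is attained by*
$$p_{h,z}(w)=(\Lambda q)^r\big(\psi_h(z)+K|w|^2\big)^{-r},\qquad w\in(\mathcal Z-z)/h,\tag{3}$$
*where $0<\psi_h(z)\le\psi_\infty$ and $\psi_\infty$ is the constant that normalizes the same expression on $\mathbb R^d$. Moreover,*
$$F_h(z)=\min_{\psi>0}\Big\{\psi-\Lambda+c_q\,h^{-a}\int_{\mathcal Z}\big(\psi h^2+K|y-z|^2\big)^{1-r}dy\Big\},\tag{4}$$
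*and the minimum is attained at $\psi_h(z)$.*

**Proof.** For $\Psi>0$,
$$\max_{p\ge0}\,(\Lambda p^q-\Psi p)=c_q\Psi^{1-r},\qquad\text{attained only at }p=(\Lambda q/\Psi)^r.\tag{5}$$
Take $\Psi=\psi+K|w|^2$, integrate, and substitute $y=z+hw$. This bounds $F_h(z)$ by the expression in (4), with equality if $(\Lambda q/\Psi)^r$ has mass one. That mass is continuous and decreasing in $\psi$, and is at most one at $\psi_\infty$. It diverges as $\psi\downarrow0$, because $2r>d$ and $\mathcal Z-z$ contains a truncated cone with vertex $0$. ∎

For $q\ge1$ the same pointwise maximization shows that (2) is attained by a restricted Gaussian or $q$-Gaussian profile, which we also denote by $p_{h,z}$. In every case $p_{h,z}$ is the restriction of a radial function.

## 3. Continuous-Time Model

In the usual exploratory formulation the path is driven by the mean of $\pi_t$. The shape of the density is then chosen separately and earns the rate $F_\infty$, the supremum in (2) over all densities with finite variance. By (4), and because $S_q$ is non-increasing in $q$, this rate is finite exactly when $q>q_c$. A different model is therefore needed at $q_c$.

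Let $\rho(z,\theta)=\max\{t\ge0:z+t\theta\in\mathcal Z\}$ for unit vectors $\theta$. With $\kappa$ evaluated at $q_c$, define
$$U(z)=\kappa\int_{S^{d-1}}\log\frac{\rho(z,\theta)}{\rho(0,\theta)}\,d\theta ,$$
where $d\theta$ is surface measure (counting measure if $d=1$). Since $\rho(\cdot,\theta)$ is concave and upper semicontinuous, so is $U$. It is finite in the interior of $\mathcal Z$ and equals $-\infty$ on the boundary.

An admissible path is an $\mathcal F_t$-adapted, absolutely continuous, $\mathcal Z$-valued process with $Z_0=0$ and $\|\dot Z\|<\infty$. For a barrier weight $\varpi\ge0$, with $X=Y+Z$ and $0\cdot U=0$, set
$$\mathcal J_\varpi(Z)=\mathbb E\Big[-B|X_T|^2+\int_0^T\big(D\,X_t\cdot\dot Z_t-C|X_t|^2-K|\dot Z_t|^2+\varpi\,U(Z_t)\big)dt\Big].$$
The case $\varpi=0$ is the classical problem with a position limit.

**Lemma 2 (Optimal path with a barrier).** *$\mathcal J_\varpi$ has a unique maximizer $Z^\varpi$. With $H^\varpi=\mathcal J_\varpi(Z^\varpi)$, every admissible path satisfies*
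$$\mathcal J_\varpi(Z)\le H^\varpi-K\|\dot Z-\dot Z^\varpi\|^2.\tag{6}$$

**Proof.** The terms involving $B$, $C$ and $D$ add up to
$$\mathcal P(Z)=\mathbb E\Big[-B|Y_T+Z_T|^2+\tfrac D2|Z_T|^2+\int_0^T\big(D\,Y_t\cdot\dot Z_t-C|Y_t+Z_t|^2\big)dt\Big],\tag{7}$$
which is concave path by path because $2B\ge D$. Hence $\mathcal J_\varpi+K\|\dot Z\|^2$ is concave on a closed convex set of velocities. It is finite at $Z=0$, at most a constant times $1+\|\dot Z\|$, and upper semicontinuous by Fatou's lemma. Existence and (6) follow from the resulting strong concavity of $\mathcal J_\varpi$. ∎

## 4. Discrete and Continuous Relation

### 4.1 At and above the Critical Index

**Proposition 3 (Emergence of a barrier).** *Suppose that one of the following holds.*

*(i) $q>q_c$ is fixed, and $\varpi=0$.*

*(ii) $q=q_c+\tau/\log(1/h)$ for a fixed $\tau\in\mathbb R$, and $\varpi=e^{-(d+2)^2\tau/2}$.*

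*Then $H_h-TF_h(0)\to H^\varpi$, and asymptotically optimal policies satisfy*
$$\|\mu-\dot Z^\varpi\|^2+\mathbb E\sup_{t\le T}|Z_t-Z_t^\varpi|^2\to0 .$$

**Proof.** See Appendix B.

The critical index itself corresponds to $\tau=0$ and $\varpi=1$. For $d=1$, $q=1/3$ and $\mathcal Z=[-L_-,L_+]$, the agent behaves in the limit as though she did not randomize and earned the additional running reward
$$\frac{\lambda^{3/2}}{\sqrt{2K}}\,\log\big((L_+-Z_t)(L_-+Z_t)\big).$$
The limiting path thus depends on $\lambda$, although it is a function of $Y$ alone. It spends no time on the boundary, because $H^\varpi$ is finite. If $B=C=D=0$ and $L_+\ne L_-$, the classical agent never moves, whereas $Z^1$ does move because $U'(0)\neq0$. Varying $\tau$ produces every positive barrier weight, so the transition occupies a window of indices whose width shrinks only like $1/\log(1/h)$.

### 4.2 Below the Critical Index

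For $0<a<2$, define the Riesz potential
$$U_a(z)=\kappa\int_{\mathcal Z}|y-z|^{a-d}\,dy=\frac\kappa a\int_{S^{d-1}}\rho(z,\theta)^a\,d\theta ,\qquad z\in\mathcal Z.$$
It is continuous, and we write $\mathcal Z^*$ for its set of maximizers.

**Proposition 4 (Pinning).** *Let $(1-2/d)_+<q<q_c$. Then $h^aH_h\to T\max_{\mathcal Z}U_a$, and asymptotically optimal policies satisfy*
$$\mathbb E\sum_{n<N}\operatorname{dist}(Z_n,\mathcal Z^*)^2\,h\to0 .$$

**Proof.** See Appendix C.

The set $\mathcal Z^*$ depends only on $q$ and $\mathcal Z$. However small $\lambda$ is, the agent eventually ignores her observations and goes where there is most room to explore. The points of $\mathcal Z^*$ are the radial centres of order $a$. For $a<1$ the potential is strictly concave and the centre is unique (Moszyńska, 2000; O'Hara, 2012). In one dimension it is the midpoint.

In three or more dimensions there is one further regime.

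**Proposition 5 (Uniform positions).** *Let $0<q\le1-2/d$, and let $g_n$ be the density of $Z_{n+1}$ given $\mathcal F_n^u$. Uniformly over policies,*
$$h^{d(1-q)}J_h(\pi)=\mathbb E\sum_{n<N}\Big(\Lambda\int g_n^q-h^{d(1-q)-2}K|Z_{n+1}-Z_n|^2\Big)h+O(h).\tag{8}$$
*If $q<1-2/d$, then $h^{d(1-q)}H_h\to T\Lambda|\mathcal Z|^{1-q}$, and asymptotically optimal policies satisfy*
$$\mathbb E\sum_{n<N}h\int_{\mathcal Z}\big|g_n-|\mathcal Z|^{-1}\big|\to0 .$$

**Proof.** We have $\int\pi_n^q=h^{-d(1-q)}\int g_n^q$ and $|\nu_n|\le\operatorname{diam}(\mathcal Z)/h$, which give (8). If $d(1-q)>2$, the quadratic term vanishes uniformly. For $x\ge0$,
$$1+q(x-1)-x^q\ge\tfrac12q(1-q)(1-x)_+^2 .$$
Put $x=|\mathcal Z|g_n$, average over $\mathcal Z$ and apply Jensen's inequality to get
$$1-|\mathcal Z|^{q-1}\int g_n^q\ \ge\ \tfrac18q(1-q)\Big(\int_{\mathcal Z}\big|g_n-|\mathcal Z|^{-1}\big|\Big)^2 .$$
The uniform density is admissible and makes the left side zero. Both claims follow. ∎

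At $q=1-2/d$ the two terms in (8) balance. The leading term is then $T$ times the average reward of a control problem whose one-step data involve neither $h$ nor $Y$.

## 5. Fluctuations in One Dimension

We now ask whether the latent factor can still be seen in the pinned position. Let $d=1$, $\mathcal Z=[z^*-L,z^*+L]$ and $0<q<1/3$, so that $a=(1-3q)/(1-q)\in(0,1)$. Define
$$\alpha=2-a=\frac{1+q}{1-q},\qquad k=\kappa(1-a)L^{a-2},\qquad\omega=\sqrt{k/K},$$
$$\zeta_t=-2C(Y_t+z^*)-D\widehat A_t,\qquad s=\frac{(\Lambda q/K)^r}{\alpha\,\omega}\int_{\mathbb R}\frac{1-\cos v}{|v|^{1+\alpha}}\,dv .$$

**Proposition 6 (Signal and stable noise).** *For small $h$ there is a unique optimal policy. Fix $t\in(0,T)$ and let $n=\lfloor t/h\rfloor$. Under the optimal policy,*
$$Z_n=z^*+h^a\,\frac{\zeta_t}{2k}+\sqrt h\;\Xi_h+o_{\mathbb P}\big(h^a+\sqrt h\big),$$
*where $\mathbb E[e^{i\theta\,\Xi_h}|\mathcal F_T]\to e^{-s|\theta|^\alpha}$ in $L^1$ for every $\theta\in\mathbb R$.*

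**Proof.** See Appendix D.

Since $a=1/2$ at $q=1/5$, the pinned regime contains a second transition. For $1/5<q<1/3$, the rescaled position $h^{-a}(Z_n-z^*)$ converges in probability to $\zeta_t/(2k)$. The agent holds a small position that responds myopically to the observation and the filtered factor, with $k$ acting as a risk aversion. For $q<1/5$ the signal is overwhelmed, and $h^{-1/2}(Z_n-z^*)$ converges in law to a symmetric $\alpha$-stable variable independent of $Y$. At $q=1/5$ both terms appear.

## 6. Conclusions

With a position limit, the threshold $q=d/(d+2)$ marks the point at which Tsallis exploration begins to change the limiting path. At the threshold it adds an explicit logarithmic barrier. Below it, the geometry of the constraint set overrides the rest of the performance criterion. The averaged continuous-time formulation misses both effects, because they come from rare sampled actions of size $1/h$. We obtained the fluctuations only in one dimension, where the value function is concave for every $q$. Their form in higher dimensions remains open.

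## Appendix

The letter $c$ denotes positive constants that do not depend on $h$, $n$, the position or the policy. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$.

### A. Estimates for Propositions 3 and 4

Let $\ell_h=\log(1/h)$ in the setting of Proposition 3, and $\ell_h=h^{-a}$ in that of Proposition 4. In Proposition 3(ii) we have $h^{-a}\to\varpi$, because $da/dq=-(d+2)^2/2$ at $q_c$.

**A priori bounds.** The uniform density on $\mathcal Z-z\subset(\mathcal Z-z)/h$ gives $F_h\ge-c$. For $q<1$, taking $\psi=1$ in (4) gives $F_h\le c+c\int_1^{c/h}t^{a-1}dt$. Together with the monotonicity of $S_q$ in $q$, this yields
$$-c\le F_h(z)\le c\,\ell_h .\tag{9}$$
The same holds with $K/2$ in place of $K$. Comparing the two gives
$$\int|w|^2p_{h,z}(w)\,dw\le c\,\ell_h .\tag{10}$$

Let $P_h(\pi)$ be the part of (1) involving $B$, $C$ and $D$. The position is bounded, and $\|X_t-X_{\lfloor t/h\rfloor}\|\le c\sqrt h+h\|\nu\|$. Hence
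$$|P_h(\pi)|\le c(1+\|\nu\|),\qquad |P_h(\pi)-\mathcal P(Z)|\le c\sqrt h\,(1+\|\nu\|^2).\tag{11}$$
It follows that $J_h(\pi)\le c(1+\|\nu\|)-\frac K2\|\nu\|^2+c\ell_h$. Taking $\pi_n$ uniform on $\mathcal Z-Z_n$ shows that $H_h\ge-c$. Asymptotically optimal policies therefore satisfy
$$\|\nu\|^2\le c\,\ell_h.\tag{12}$$

**A tracking policy.** Fix $\delta\in(0,\frac12)$. A *target* is a sequence $\xi_n\in(1-\delta)\mathcal Z$ with $\xi_0=0$, whose velocities $v_n=(\xi_{n+1}-\xi_n)/h$ are $\mathcal F_n^h$-measurable and bounded uniformly in $n$ and $h$. Let $\varepsilon=\varepsilon(h)\in(0,1)$ satisfy $h/\varepsilon\to0$. For small $h$, the point
$$z_n=\xi_{n+1}+(1-\varepsilon)(Z_n-\xi_n)=(1-\varepsilon)Z_n+\varepsilon\,(\xi_n+hv_n/\varepsilon)$$
is a convex combination of points of $\mathcal Z$. The tracking policy draws $w_n$ from $p_{h,z_n}$ and moves to $Z_{n+1}=z_n+hw_n$, so it is admissible. Its action is $\nu_n=v_n-\phi_n+w_n$, where
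$$\phi_n=\frac\varepsilon h(Z_n-\xi_n)=\varepsilon\sum_{j<n}(1-\varepsilon)^{n-1-j}w_j .$$

Let $\bar w_n$ be the mean of $p_{h,z_n}$ and let $\bar m=\max_n\|\bar w_n\|_2$. Split $w_j$ into $\bar w_j$ and a martingale difference. By (10),
$$\|\phi_n\|_2\le\bar m+c\sqrt{\varepsilon\ell_h}\le c\sqrt{\ell_h},\qquad \|z_n-\xi_{n+1}\|_2\le\|Z_n-\xi_n\|_2=\frac h\varepsilon\|\phi_n\|_2 .\tag{13}$$
In particular (12) holds for this policy. Since $S_q$ is translation invariant,
$$\lambda S_q[\pi_n]-K\int|\nu|^2\pi_n=F_h(z_n)-K|v_n-\phi_n|^2-2K(v_n-\phi_n)\cdot\bar w_n .\tag{14}$$

### B. Proof of Proposition 3

**Step 1: the one-step reward.** We claim that
$$F_h(z)-F_h(0)\to\varpi U(z)\quad\text{locally uniformly in the interior of }\mathcal Z,\tag{15}$$
and that, for each $\delta\in(0,\frac12)$ and with $c$ independent of $\delta$,
$$F_h(z)-F_h(0)\le\varpi U((1-\delta)z)+c\delta+o(1)\quad\text{uniformly on }\mathcal Z.\tag{16}$$

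In case (i), $F_h\le F_\infty<\infty$. Truncating and renormalizing a nearly optimal density shows that $F_h\to F_\infty$ locally uniformly in the interior. Both claims follow.

In case (ii), define
$$I_h(\psi,z)=\int_{S^{d-1}}\int_{\rho(0,\theta)}^{\rho(z,\theta)}c_qh^{-a}(\psi h^2+Kt^2)^{1-r}\,t^{d-1}\,dt\,d\theta .$$
By (4),
$$I_h(\psi_h(z),z)\le F_h(z)-F_h(0)\le I_h(\psi_h(0),z).$$
The constant $\psi_\infty$ stays bounded as $q\to q_c$. The integrand therefore tends to $\varpi\kappa/t$, uniformly for $\psi\le\psi_\infty$ and $t$ in compact subsets of $(0,\infty)$. This proves (15). For (16), first raise the upper limit $\rho(z,\theta)$ to $\rho((1-\delta)z,\theta)/(1-\delta)$, which by concavity is at least $\rho(z,\theta)+\delta\rho(0,\theta)$.

**Step 2: upper bound.** Let $\pi$ be asymptotically optimal. The point $Z_n'=Z_n+h\mu_n$ lies in $\mathcal Z$, and $\nu_n-\mu_n$ takes values in $(\mathcal Z-Z_n')/h$. Thus
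$$\lambda S_q[\pi_n]-K\int|\nu|^2\pi_n\le F_h(Z_n')-K|\mu_n|^2 .$$
The function $U((1-\delta)\,\cdot)$ is Lipschitz on $\mathcal Z$, and $h\|\nu\|\to0$. So (11), (12) and (16) give
$$J_h(\pi)-TF_h(0)\le\mathcal P(Z)-K\|\mu\|^2+\varpi\,\mathbb E\int_0^TU((1-\delta)Z_t)\,dt+c\delta+o(1).$$

Let $\widehat Z_t=\mathbb E[Z_t|\mathcal F_T]$. Since the $u_n$ are independent of $Y$, this is an admissible path with velocity $\widehat\mu=\mathbb E[\mu|\mathcal F_T]$. We have $\|\mu\|^2=\|\widehat\mu\|^2+\|\mu-\widehat\mu\|^2$. By Jensen's inequality and (7), replacing $Z$ by $\widehat Z$ does not decrease the other terms. Replacing $\widehat Z$ by $(1-\delta)\widehat Z$ lowers $\mathcal P(\widehat Z)-K\|\widehat\mu\|^2$ by at most $\delta(c+c\|\widehat\mu\|-K\|\widehat\mu\|^2)\le c\delta$. Applying (6) to $(1-\delta)\widehat Z$, we obtain
$$J_h(\pi)-TF_h(0)\le H^\varpi-K\|(1-\delta)\widehat\mu-\dot Z^\varpi\|^2-K\|\mu-\widehat\mu\|^2+c\delta+o(1).\tag{17}$$

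**Step 3: lower bound.** Extend paths by zero to negative times, and for $\iota>0$ set
$$\bar Z_t=\frac{1-\delta}{\iota}\int_{t-\iota}^tZ_s^\varpi\,ds .$$
By concavity, $\mathcal J_\varpi((1-\delta)Z^\varpi)\ge H^\varpi-c\delta$. On paths with values in $(1-\delta)\mathcal Z$, the functional $\mathcal J_\varpi$ is continuous in the velocity. We can therefore fix $\iota$ so that $\mathcal J_\varpi(\bar Z)\ge H^\varpi-c\delta$.

Define $\xi_n$ by the formula for $\bar Z_{t_n}$, with $Z_s^\varpi$ replaced by $\mathbb E[Z^\varpi_{t_j}|\mathcal F_j^h]$ for $s\in[t_j,t_{j+1})$. This is a target, with velocity at most $\operatorname{diam}(\mathcal Z)/\iota$. Since $Y$ is continuous, every square-integrable $\mathcal F_s$-measurable variable is an $L^2$ limit of $\mathcal F^h_{\lfloor s/h\rfloor}$-measurable ones. The replacement thus converges to $Z^\varpi$ in $\|\cdot\|$, and so $\|v-\dot{\bar Z}\|\to0$.

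Track this target with $\varepsilon=\sqrt h$. In this paragraph constants may depend on $\delta$ and $\iota$. By (13), the event $z_n\notin(1-\delta/2)\mathcal Z$ has probability at most $ch\ell_h$. Off this event $p_{h,z_n}$ is radial on a ball of radius $1/(ch)$, so (10) gives $|\bar w_n|\le ch\ell_h$. On the event, $|\bar w_n|^2\le c\ell_h$. Hence $\bar m\to0$, and both $\|\phi_n\|_2$ and $\|Z_n-\xi_n\|_2$ tend to zero uniformly in $n$. By (9), (14) and (15),
$$\mathbb E\sum_n\big(\lambda S_q[\pi_n]-K|\nu_n|^2-F_h(0)\big)h\ \to\ \varpi\,\mathbb E\int_0^TU(\bar Z_t)\,dt-K\|\dot{\bar Z}\|^2 .$$
Also $\mathbb E\int Y\cdot\dot Z\,dt=\mathbb E\int Y\cdot\mu\,dt$, and $\mu=v-\phi+\bar w\to\dot{\bar Z}$. So $P_h(\pi)\to\mathcal P(\bar Z)$ by (7) and (11), and $J_h(\pi)-TF_h(0)\to\mathcal J_\varpi(\bar Z)$.

**Step 4: conclusion.** Letting $\delta\to0$ in Step 3 and in (17) gives $H_h-TF_h(0)\to H^\varpi$. Then (17) gives $\|\mu-\dot Z^\varpi\|\to0$. Finally, Doob's inequality gives $\mathbb E\sup_t|Z_t-\int_0^t\mu\,ds|^2\le4h\|\nu\|^2\to0$. ∎

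### C. Proof of Proposition 4

We have $2(1-r)=a-d$, and $|y|^{a-d}$ is locally integrable. Since $\psi_h(z)\le\psi_\infty$, formula (4) shows that $h^aF_h\to U_a$ uniformly on $\mathcal Z$. By (2), (11) and (12), asymptotically optimal policies satisfy
$$h^aJ_h(\pi)\le\mathbb E\sum_{n<N}U_a(Z_n)\,h+o(1).\tag{18}$$

For the lower bound, take $z^*\in\mathcal Z^*$. Let the target move linearly from $0$ to $(1-\delta)z^*$ during $[0,\delta]$ and then rest. Track it with $\varepsilon=h^{1-a/2}$, so that $h/\varepsilon=h^{a/2}$. By (3), and because $0<a<2$,
$$\bar m\le1+c\int_1^{c/h}t^{a-2}\,dt=o(h^{-a/2}).$$
Then (13) gives $\|\phi_n\|_2=o(h^{-a/2})$ and $\|z_n-\xi_{n+1}\|_2\to0$, uniformly in $n$. The last two terms of (14) have expectation $o(h^{-a})$, and $P_h(\pi)=O(h^{-a/2})$. As $U_a\ge0$,
$$\liminf_{h\to0}h^aH_h\ge(T-\delta)\,U_a((1-\delta)z^*).$$

Letting $\delta\to0$ and comparing with (18) proves the limit of $h^aH_h$. It also shows that $\mathbb E\sum_n(\max U_a-U_a(Z_n))h\to0$. The second claim follows because $U_a$ is continuous on the compact set $\mathcal Z$. ∎

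### D. Proof of Proposition 6

Until Step 6, $n$ is a general time index. Put $x_n=Z_n-z^*$ and
$$\eta=h^{\alpha/2}=h^{1-a/2},\qquad\beta=\omega\eta,\qquad\chi=\eta+h^{2a}.$$
Note that $2r=1+\alpha$, $\eta=o(\sqrt h)$ and $\chi=o(h^a+\sqrt h)$.

Let $R_n=\mathbb E[1+\sup_t|Y_t|+\sup_t|A_t|\mid\mathcal F_n^h]$, and call step $n$ *good* if $R_n\le h^{-a/2}$. A quantity at step $n$ is $O_*(y)$ if it is bounded by $y$ times an $\mathcal F_n^h$-measurable variable that does not depend on the position and whose moments of each order are bounded uniformly in $n$ and $h$. The indicator that a step is not good is at most $(h^{a/2}R_n)^p$ for every $p$, so it is $O_*$ of every power of $h$.

**Step 1: dynamic programming.** Let $K_h=K+Dh/2$. Summing the cross term in (1) by parts gives, up to a constant independent of the policy,
$$J_h(\pi)=\mathbb E\sum_{n<N}\Big(f_n(x_{n+1})+h\lambda S_q[\pi_n]-hK_h\nu_n^2\Big).$$
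For $n\le N-2$ we have $f_n(x)=h(\zeta_nx-Cx^2)$, where
$$\zeta_n=\mathbb E\big[-2C(Y_{t_{n+1}}+z^*)-D(Y_{t_{n+1}}-Y_{t_n})/h\ \big|\ \mathcal F_n^h\big],\qquad|\zeta_n|\le cR_n .$$
The function $f_{N-1}$ is $-(B-D/2)x^2$ plus a linear term with coefficient at most $cR_{N-1}$ in absolute value. Every $f_n$ is concave. The Bellman recursion is $V_N=0$, $G_n=f_n+\mathbb E[V_{n+1}|\mathcal F_n^h]$ and
$$V_n(x)=\sup_\pi\Big\{\int\big(G_n(x+h\nu)-hK_h\nu^2\big)\pi(\nu)\,d\nu+h\lambda S_q[\pi]\Big\},\qquad|x|\le L.$$

Suppose that $G_n$ is concave and $C^1$. By (5), the unique maximizer gives the next position $y\in[-L,L]$ the density
$$g(y)=\frac1h\Big(\frac{\Lambda q}{\Psi(y)}\Big)^r,\qquad\Psi(y)=\psi+\frac{K_h(y-x)^2}{h^2}-\frac{G_n(y)}h>0 .$$
A normalizing constant $\psi$ exists because $\Psi$ is Lipschitz and $r>1$.

If $Q$ is the quantile function of a positive density $g$, then $\int g^q=\int_0^1(Q')^{1-q}$. This is concave in $Q$, which is the displacement concavity of McCann (1997). The objective is thus jointly concave in $(x,Q)$, so $V_n$ is concave. Also $V_n+K_hx^2/h$ is convex, being a supremum of affine functions. Hence $V_n$ is $C^1$ with $-2K_h/h\le V_n''\le0$, and the induction continues. This gives the unique optimal policy.

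Let $m_n(x)=\int(y-x)g(y)\,dy$ be the mean displacement. The envelope theorem gives $V_n'=2K_hm_n/h$. Consequently
$$x\mapsto x+m_n(x)\quad\text{is 1-Lipschitz}.\tag{19}$$

Let $\hat y$ minimize $\Psi$ on $[-L,L]$. Strong convexity gives
$$\Psi(y)\ge\Psi(\hat y)+K_h(y-\hat y)^2/h^2 .\tag{20}$$
Since $g$ has mass one, $\Psi(\hat y)\le c$. Since $1<\alpha<2$, (20) also gives
$$g(y)\le\frac{c\,\eta^2}{|y-\hat y|^{1+\alpha}},\qquad\int|y-\hat y|\,g\le ch,\qquad\int(y-\hat y)^2g\le c\eta^2 .\tag{21}$$

**Step 2: oscillation of the value.** Let $V_n^\circ$ be the value when all $f_j$ are replaced by zero. It is deterministic, even and concave, and $|V_n-V_n^\circ|\le cR_n$. We claim that $\operatorname{osc}V_n^\circ\le ch^{-a/2}$.

Let $(x_j)_{j\ge n}$ be optimal for $V_n^\circ$ from $x$, and let $x'$ be another starting point. With $I=\lceil1/\eta\rceil$ and $\tau_j=(1-(j-n)/I)_+^2$, the positions $x_j'=(1-\tau_j)x_j+\tau_jx'$ define an admissible policy from $x'$. Its actions are
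$$\nu_j'=(1-\tau_{j+1})\nu_j+(\tau_j-\tau_{j+1})(x_j-x')/h ,$$
and they satisfy
$$(\nu_j')^2\le(1-\tau_{j+1})\nu_j^2+c(Ih)^{-2}.$$
When $\tau_{j+1}>0$, this follows from convexity and $(\tau_j-\tau_{j+1})^2\le9\tau_{j+1}/I^2$. When $\tau_{j+1}=0$, it follows from $|\nu_j|\le2L/h$ and $\tau_j\le I^{-2}$.

The integral $\int\pi_j^q$ is multiplied by $(1-\tau_{j+1})^{1-q}\ge1-\tau_{j+1}$. By (9) and $(Ih)^{-2}\le h^{-a}$, each modified step loses at most $ch^{1-a}$. There are at most $I$ such steps, which proves the claim. Thus
$$h\operatorname{osc}V_n+h\operatorname{osc}G_n\le c(\eta+hR_n),\tag{22}$$
and the right side is at most $c\eta$ at a good step.

**Step 3: the force exerted by the limits.** Consider a good step $n\le N-2$. From $\Psi(\hat y)\le\Psi(x)$, $\Psi(\hat y)\le c$ and (22), we get
$$|\hat y-x|\le c\sqrt\eta,\qquad h^2\Psi(y)=K(y-x)^2+O(\eta).\tag{23}$$
Integrate $h\Psi'(y)=2K_h(y-x)/h-G_n'(y)$ against $g$. Since $(\Lambda q)^r/(r-1)=c_q$, this gives the exact identity
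$$\frac{2K_h}h\,m_n(x)=\int G_n'\,g+c_q\big(\Psi(-L)^{1-r}-\Psi(L)^{1-r}\big).$$
For $|x|\le L/3$, (23) shows that the last term equals
$$h^{1-a}\kappa\big((L+x)^{a-1}-(L-x)^{a-1}+O(\eta)\big)=h^{1-a}\big(-2kx+O(x^2+\eta)\big).$$

Write $\mathcal T_nf(x)=\int\mathbb E[f(y)|\mathcal F_n^h]\,g(y)\,dy$, and multiply the identity by $h/(2K_h)$. The term containing $C$ is of order $h^2(|x|+\sqrt\eta)\le c\eta^2(x^2+\chi)$, and replacing $K_h$ by $K$ costs $O(\eta^3)$. Hence
$$m_n(x)=\mathcal T_nm_{n+1}(x)-\beta^2x+\frac{h^2\zeta_n}{2K}+O\big(\eta^2(x^2+\chi)\big),\qquad|x|\le L/3 .\tag{24}$$

**Step 4: removing the linear part.** Define
$$b_{N-1}=0,\qquad(1+\beta)b_n=\mathbb E[b_{n+1}|\mathcal F_n^h]+\frac{h^2\zeta_n}{2K},\qquad e_n(x)=m_n(x)+\beta x-b_n .$$
Then $|b_n|\le c\eta h^aR_n$. Since $\int y\,g=x+m_n(x)$, equation (24) becomes
$$(1+\beta)e_n(x)=\mathcal T_ne_{n+1}(x)+O\big(\eta^2(x^2+\chi)\big).$$

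Let $\bar e_n(x)=|e_n(x)|\mathbf 1_{\{|x|\le2L/3\}}$. By concavity of $V_n$ and (22), both $\sup\bar e_n$ and $\int|e_n|\,dx$ are at most $c(\eta+hR_n)$. If $|x|\le L/3$, then (21) and (23) give $g\le c\eta^2$ on $|y|>2L/3$, so this region contributes $O(\eta^3)$ to $\mathcal T_ne_{n+1}$. At a good step $n\le N-2$ we therefore have
$$\bar e_n\le c\eta,\qquad(1+\beta)\bar e_n(x)\le\mathcal T_n\bar e_{n+1}(x)+c\eta^2(x^2+\chi)\quad\text{for }|x|\le L/3 .\tag{25}$$
At a step that is not good, $\bar e_n=O_*(\eta^3)$.

**Step 5: bounding the remainder.** Suppose that for some $T'\le T$ and $\gamma=\gamma(h)\in[\chi,1]$,
$$(x+m_n(x))^2\le(1+\beta/2)x^2+O_*(\eta\gamma)\qquad\text{for all }x\text{ and }t_n<T'.\tag{26}$$
We show that there is a constant $M$ such that, for every fixed $T''<T'$,
$$\bar e_n(x)\le M\eta x^2+O_*(\eta\gamma)\qquad\text{for all }x\text{ and }t_n\le T''.\tag{27}$$

Let $N'$ be the last index with $t_{N'}<T'$. We check by backward induction that $\bar e_n(x)\le M\eta x^2+E_n$, where $E_n\ge0$ and
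$$E_{N'}=O_*(\eta),\qquad E_n=(1+\beta)^{-1}\mathbb E[E_{n+1}|\mathcal F_n^h]+O_*(\eta^2\gamma).$$
This is immediate at a step that is not good. At a good step with $|x|>L/3$, it follows from the first bound in (25) if $M$ is large. At a good step with $|x|\le L/3$, (21) and (26) give $\int y^2g\le(1+\beta/2)x^2+O_*(\eta\gamma)$. The second bound in (25) then closes the induction, provided $M\omega/2\ge c$. Summing the recursion gives
$$E_n=O_*(\eta\gamma)+O_*(\eta)(1+\beta)^{n-N'}.$$
For $t_n\le T''$ the last factor is at most $\exp(-h^{-a/2}/c)$, which proves (27).

To start, note that $G_n(\hat y)-G_n(0)\le cR_n$, because $V^\circ_{n+1}$ is largest at $0$. Taking $y=0$ in (20) then gives $\hat y^2\le x^2+chR_n$. By (21), and since $h=\eta h^{a/2}$, (26) holds with $T'=T$ and $\gamma=h^{a/2}$.

Whenever (27) holds, $m_n(0)=O_*(\eta(h^a+\gamma))$. By (19),
$$(x+m_n(x))^2\le(1+\beta/2)x^2+(1+2/\beta)\,m_n(0)^2 ,$$
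so (26) holds up to time $T''$ with $\gamma^2+\chi$ in place of $\gamma$. Two such improvements reduce $\gamma$ to order $\chi$. We conclude that
$$\bar e_n(x)\le M\eta x^2+O_*(\eta\chi)\qquad\text{for all }x\text{ and }t_n\le t.\tag{28}$$

**Step 6: the optimal trajectory.** Let $t_j\le t$. For $|x|\le\min(\omega/(2M),L/3)$, (28) gives
$$|x+m_j(x)|\le(1-\beta/2)|x|+O_*(\eta\sqrt\chi).$$
By (19), this extends to all $x$ with $\beta/2$ replaced by $\eta/c$. Together with (21), it yields
$$\mathbb E[x_{j+1}^2|\mathcal F_j^u]\le(1-\eta/c)\,x_j^2+O_*(\eta\chi).\tag{29}$$
Hence $\mathbb Ex_j^2\le c\chi$ for $t/2\le t_j\le t$.

Now let $n=\lfloor t/h\rfloor$ and $n_0=n-\lceil\eta^{-1}\log^2(1/h)\rceil$, so that $t_{n_0}\to t$. Let $\Omega_h$ be the event that every step $j\in[n_0,n]$ is good and has $|x_j|\le L/3$. By (29) and optional stopping, the probability that some such $|x_j|$ exceeds $L/3$ is at most $c\chi\log^2(1/h)$. With Doob's inequality for $R_j$, this gives $\mathbb P(\Omega_h)\to1$.

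Let $w_j=x_{j+1}-x_j-m_j(x_j)$. Then
$$x_n=(1-\beta)^{n-n_0}x_{n_0}+\sum_{j=n_0}^{n-1}(1-\beta)^{n-1-j}\big(e_j(x_j)+b_j+w_j\big).$$
The first term is smaller than every power of $h$. On $\Omega_h$ we have $|e_j(x_j)|=\bar e_j(x_j)$, so by (28) these terms contribute $O_{\mathbb P}(\chi)$. The terms $b_j$ contribute
$$\frac{h^2}{2K}\sum_{j=n_0}^{n-1}\sum_{i=j}^{N-2}(1-\beta)^{n-1-j}(1+\beta)^{j-i-1}\,\mathbb E[\zeta_i|\mathcal F_j^h].$$
The weights sum to $(1+o(1))\beta^{-2}$ and concentrate on indices with $t_i,t_j\to t$. The conditional expectations are bounded in $L^2$. Along such indices they converge to $\zeta_t$ in $L^2$, by the $L^2$-continuity of $A$, the continuity of $Y$ and the inclusion $\mathcal F_j^h\subset\mathcal F_t$. Since $h^2/(2K\beta^2)=h^a/(2k)$, this contribution is $h^a\zeta_t/(2k)+o_{\mathbb P}(h^a)$.

**Step 7: the stable limit.** It remains to study
$$\Xi_h=h^{-1/2}\sum_{j=n_0}^{n-1}(1-\beta)^{n-1-j}w_j .$$
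At step $j$, let $v=(y-\hat y)/\sqrt h$. By (21), its conditional density is always at most $c\eta|v|^{-1-\alpha}$, and its conditional mean is $O(\sqrt h)$.

At a good step with $|x_j|\le L/3$, the point $\hat y$ is interior by (23), so $\Psi'(\hat y)=0$. Concavity and (22) give $h|G_j'|\le c\eta$ on $[-2L/3,2L/3]$. Therefore, uniformly for bounded $v$,
$$h^2\Psi(\hat y+\sqrt h\,v)=O(h^2)+K_hhv^2+O(\eta\sqrt h)=h\big(Kv^2+o(1)\big).$$
The density of $v$ is then $\eta(\Lambda q/K)^r|v|^{-1-\alpha}(1+o(1))$, uniformly on compact sets not containing $0$.

Let $\varphi_j(\theta)=\mathbb E[e^{i\theta w_j/\sqrt h}|\mathcal F_j^u]$. The variable $w_j/\sqrt h$ is $v$ minus its conditional mean $\bar v$, so
$$\varphi_j(\theta)-1=e^{-i\theta\bar v}\,\mathbb E\big[e^{i\theta v}-1-i\theta v\,\big|\,\mathcal F_j^u\big]+O(\theta^2h),$$
and $h=o(\eta)$. For bounded $\theta$, the density bound gives $|\varphi_j(\theta)-1|\le c\eta|\theta|^\alpha$ always. On $\Omega_h$, dominated convergence gives
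$$\varphi_j(\theta)=1-\eta\big(\alpha\omega s|\theta|^\alpha+o(1)\big),$$
uniformly in $j$ and in bounded $\theta$.

Conditioning also on $\mathcal F_T$ does not change the conditional law of $w_j$, because $u_j$ is independent of $Y$. Put $\theta_j=\theta(1-\beta)^{n-1-j}$ and $\bar\varphi_j=\exp(-\alpha\beta s|\theta_j|^\alpha)$. Successive conditioning gives
$$\mathbb E\Big|\mathbb E[e^{i\theta\,\Xi_h}|\mathcal F_T]-\prod_j\bar\varphi_j\Big|\le\sum_j\mathbb E\,|\varphi_j(\theta_j)-\bar\varphi_j| .$$
Each summand is $o(\eta)$ uniformly in $j$, and is also at most $c\eta(1-\beta)^{\alpha(n-1-j)}$. The sum therefore tends to zero. Finally, $\prod_j\bar\varphi_j\to e^{-s|\theta|^\alpha}$. ∎
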